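\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\mathbf{K}}

\begin{document}

\title{Testing for Quantile Sample Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} We give a short, self-contained proof of the main
theorem of Corradi and Gutknecht (2019), which gives the null limit and the
consistency of a nonparametric test for sample selection in conditional
quantiles. The local polynomial estimator is placed between two leave-one-out
fits. Their bias is read off a first order condition, and their fluctuations
cancel across disjoint kernel windows. Only convexity and textbook probability
are used, and the bandwidth conditions are weaker than the original ones. We
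make explicit one regularity assumption that the original statement omits, and
show that the statement is false if any part of it is dropped.

\section{Introduction}

When an outcome is recorded only for individuals who select themselves into the
sample, its observed distribution can be misleading (Heckman, 1979). Correcting
conditional quantiles for selection takes strong restrictions (Arellano and
Bonhomme, 2017), so it is useful to test first whether a correction is needed.
Corradi and Gutknecht (2019), henceforth CG, do this by asking whether the
propensity score predicts the signs of nonparametric quantile residuals. Their
main result, Theorem 1, says that the statistic converges under the null to the
supremum of the absolute value of a Gaussian process, and stays away from zero
under the alternative.

The proof in CG rests on the uniform Bahadur representation of Guerre and Sabbah
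(2012), on an expansion proved in a separate supplement, and on results of
Escanciano et al.\ (2014) for empirical processes that contain estimated
functions. We know of no other proof. The closest earlier result is due to
Volgushev et al.\ (2013), who found the form of the limit for one quantile, an
observed predictor and a different estimator, also by a long argument. The
obstacle is the following. With $d$ covariates and bandwidth $h$, the Bahadur
remainder is of order $(nh^d)^{-3/4}$, up to logarithms. This is below
$n^{-1/2}$ only if $nh^{3d}\to\infty$, whereas the theorem asks only for
$nh^{2d}/\log n\to\infty$.

Our proof never needs a sharp bound on that remainder. It has three steps.
First, an observation enters the fit at its own covariate value only through the
intercept. Deleting the observation, and adding a constant multiple of the
intercept to the criterion, therefore gives an upper or a lower bound on the
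fitted value. Second, deleting an observation does not change the sign of its
residual unless the fit passes through it. The first order condition then shows
that both bounds have bias $O(1/(nh^d))$, apart from smoothing bias. Third, fits
in disjoint windows are independent when the sample size is Poisson. With the
bias under control, a linearization that gains only a few powers of $\log n$ is
then enough, and convexity supplies one. The estimated propensity score is
handled by conditioning on it.

Several ingredients are borrowed. Treating the mean of a quantile remainder
separately, and averaging out the rest, is the strategy of Mammen et al.\
(2019), Volgushev et al.\ (2019), Galvao et al.\ (2020) and Chiang and Wu
(2026). They obtain the mean from Edgeworth expansions, empirical process bounds
or order statistics. Our bias argument instead adapts the coverage argument of
Gibbs et al.\ (2023) in conformal prediction, which combines exchangeability
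with the first order condition of Koenker and Bassett (1978). Our two bounds
resemble their fits with an imputed response, and the sign property is a form of
Proposition 3.1 in Gibbs et al.\ (2025). The convexity argument follows Hjort
and Pollard (1993) and Knight (1998). For Poissonization see Gin\'e et al.\
(2003), and for splitting a locally dependent sum into independent classes see
Janson (2004).

Section 2 describes the model and Section 3 states the assumptions and the
theorem. Section 4 concludes. Appendix A deduces the theorem from three lemmas,
which are proved in Appendix B. Appendix C, which is not part of the proof,
shows why Assumption A.6 has to be added to the original statement.

\section{Set-Up}

The outcome $y_i$ is seen when the indicator $s_i$ equals one. The covariates
$x_i\in\mathbb{R}^d$ and the predictors of selection $z_i$ are always seen. Let
$p_i=\Pr(s_i=1|z_i)$, let $q_\tau(x)$ be the $\tau$-quantile of $y_i$ given
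$x_i=x$ and $s_i=1$, and put
\[
G_\tau(x,p)=\Pr(y_i\le q_\tau(x_i)\mid x_i=x,\,p_i=p,\,s_i=1).
\]
As in CG, $z_i$ matters only through the propensity score.

\head{A.Q} For every $\tau$,
$\Pr(y_i\le q_\tau(x_i)\mid x_i,z_i,s_i=1)=G_\tau(x_i,p_i)$ almost surely.
\medskip

Fix $\T=[\underline\tau,\overline\tau]\subset(0,1)$, which may be a single
point, a compact box $\X$ inside the support of $x_i$, and a compact interval
$\PP$ in the support of $p_i$. The null hypothesis is
\[
H_0:\quad G_\tau(x,p)=\tau\ \text{ on }\X\times\PP,\ \text{ for every }\tau\in\T .
\]
Conditional probabilities are defined up to null sets, so the alternative $H_A$
is that, for some $\tau\in\T$, equality fails with positive probability among
the selected.

\section{The Test}

Let $\widehat q_\tau$ be the local polynomial quantile estimator of order $r$
with kernel $K$ and bandwidth $h$ (see Appendix A), and let $\widehat p_i$
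estimate $p_i$. Write $\theta=(\tau,B,I)$, where $\tau\in\T$, $B\subset\X$ is an
open box and $I\subset\PP$ is an open interval. We identify $B$ and $I$ with
their endpoints, so that $\theta$ ranges over a compact set
$\Theta\subset\mathbb{R}^{2d+3}$. The statistic is
\[
Z_n=\sup_{\theta\in\Theta}|Z_n(\theta)|,\qquad
Z_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n
s_i\big(1\{y_i\le\widehat q_\tau(x_i)\}-\tau\big)1_B(x_i)1_I(\widehat p_i).
\]
The letter $g$ denotes densities on the event $\{s_i=1\}$, that is, conditional
densities multiplied by $\Pr(s_i=1)$. Put $g_I(y,x)=\int_I g(y,x,p)\,dp$ and
\[
m_\theta(x)=\Pr\big(p_i\in I\mid x_i=x,\,y_i=q_\tau(x),\,s_i=1\big)
=\frac{g_I(q_\tau(x),x)}{g(q_\tau(x),x)}.
\]

\head{A.1} The vectors $W_i=(y_i,x_i,z_i,s_i)$ are i.i.d. The densities
$g(y,x,p)$ and $g(x,p)$ are bounded, and $g(x)$ is positive and Lipschitz near
$\X$.

\head{A.2} For $x$ near $\X$ and $y$ in the interval that supports $y_i$, the
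density of $y_i$ given $x_i=x$ and $s_i=1$ is positive, bounded and Lipschitz in
$(y,x)$. Near $\X$, $q_\tau$ has continuous derivatives up to order $r+1$,
bounded uniformly in $\tau\in\T$.

\head{A.3} $\max\{|\widehat p_i-p_i|:\ p_i\in\PP\text{ or }\widehat
p_i\in\PP\}=o_p(n^{-1/4})$.

\head{A.4} $m_\theta(x)$ is Lipschitz in $x\in\X$ and in the endpoints of $I$,
uniformly in $\tau\in\T$.

\head{A.5} $K$ is a Lipschitz probability density that vanishes outside
$[-1,1]$.

\head{A.6} (i) The $\widehat p_i$ are functions of $(x_j,z_j,s_j)_{j\le n}$.
(ii) For some $c>0$, $g_I(\cdot,x)$ is Lipschitz on
$[q_{\underline\tau}(x)-c,\,q_{\overline\tau}(x)+c]$, uniformly in $x\in\X$ and
$I\subset\PP$. (iii) If $p^*$ is the point of $\PP$ closest to $p$, then
$|G_\tau(x,p)-G_\tau(x,p^*)|\le C|p-p^*|$ for $\tau\in\T$ and $x\in\X$.
\medskip

Assumptions A.1--A.5 are the parts of the corresponding assumptions of CG that
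we use, read with the following conventions. Smoothness bounds are uniform in
$\tau$ and hold near $\X$, since kernel windows extend beyond $\X$. Densities
refer to the selected population, on which the estimator is computed, and the
bound on the joint density includes its $(x,p)$ marginal. Finally, CG control
$\widehat p$ only on a compact set of values of $z$. Their condition gives A.3
when $\widehat p$ is trimmed, that is, given a value outside $\PP$ off that set.

Assumption A.6 does not appear in CG, but their theorem is false if any one of
its three parts is left out (Appendix C). Part (i) says that the propensity
score is estimated without using the outcomes, as it is by the kernel estimator
of CG. Under $H_0$, parts (ii) and (iii) only exclude abrupt changes at the ends
of $\T$ and $\PP$. They follow from A.1 and A.2 if the null holds on slightly
larger intervals, and in particular if there is no selection. Volgushev et al.\
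(2013) impose a form of (ii) as their condition (A5).

\head{Theorem 1:} Suppose that A.1--A.5 and A.Q hold, that $nh^{2d}\to\infty$
and that $nh^{2r+2}\to0$. Define
\[
f_\theta(W_i)=s_i\big(1\{y_i\le q_\tau(x_i)\}-\tau\big)1_B(x_i)
\big(1_I(p_i)-m_\theta(x_i)\big).
\]

\noindent(i) Under $H_0$ and A.6, uniformly in $\theta\in\Theta$,
\begin{equation}
Z_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n f_\theta(W_i)+o_p(1),\label{rep}
\end{equation}
and $Z_n\Rightarrow\sup_\theta|Z(\theta)|$, where $Z$ is a centred Gaussian
process with covariance kernel $E[f_\theta(W_i)f_{\theta'}(W_i)]$.

\noindent(ii) Under $H_A$, $\Pr(Z_n>\varepsilon\sqrt n)\to1$ for some
$\varepsilon>0$.
\medskip

The conditions of CG, $nh^{2d}/\log n\to\infty$ and $nh^{2r}\to0$, imply ours.
Ours also admit $r=d$, for instance a local linear fit with one covariate. Part
(ii) implies their conclusion $\Pr(Z_n>\varepsilon)\to1$, and (\ref{rep}) is
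their representation (5).\footnote{The kernel displayed in their appendix has
$\Pr(s_i=1|x_i)$ in place of $s_i$ in the correction term. We state the kernel
that follows from their representation.}

\section{Conclusion}

The effect of estimating the quantile function splits into a mean and a
fluctuation. The mean has to be known accurately, but a first order condition
delivers it. The fluctuation has to be known only roughly, because it cancels
across windows. This separation gives the limit theory of the test on the whole
bandwidth range by elementary means. We have not revisited the bootstrap or the
second test of CG.

\section*{Appendix A}

\head{Notation and Standard Facts:} Throughout, $n$ is large and $c,C>0$ are
constants. These and all $O$ and $o$ terms are uniform in $\theta$, $x$ and $i$.
Put
\[
N=nh^d,\qquad L=\log n,\qquad \delta=L^2/\sqrt N,\qquad
\lambda=1/\lceil L^4\rceil .
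\]
The bandwidth conditions say that
\begin{equation}
N^{-1}+h^{r+1}=o(n^{-1/2}).\label{rate}
\end{equation}
Hence $h$, $\delta$ and $h^{r+1}/\delta$ are all $O(n^{-c})$. Choose a
deterministic $\epsilon$ with $n^{-1/3}\le\epsilon=o(n^{-1/4})$ such that the
maximum in A.3 is at most $\epsilon/2$ with probability tending to one. Fix a
grid in $\Theta$ with mesh $n^{-2}$ and at most $n^C$ points. An event holds
\emph{with overwhelming probability} (w.o.p.) if it fails with probability
$O(n^{-k})$ for every $k$. We write $Pf$ for the mean of $f$ under the law $P$
of one observation.

\smallskip\noindent\emph{Poisson sampling.} Replace the sample size by an
independent Poisson variable with mean $n$. Then the parts of the sample $\eta$
that fall in disjoint sets are independent, and for bounded measurable $F$
\begin{equation}
E\sum_i F(W_i,\eta\setminus W_i)=nE\int F(w,\eta)\,P(dw).\label{mecke}
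\end{equation}
This is Mecke's formula (Last and Penrose, 2017, Theorem 4.1). The size equals
$n$ with probability at least $c/\sqrt n$. Thus an event that holds w.o.p.\
under Poisson sampling also holds w.o.p.\ for a sample of size $n$.

\smallskip\noindent\emph{Exponential bounds.} By Hoeffding's inequality, a sum
of $m$ independent variables bounded by $b$ is within $Cb\sqrt m\,L$ of its
mean. By Bernstein's inequality, under either sampling scheme,
\begin{equation}
\Big|\sum_i f(W_i)-nPf\Big|\le C\big(\sqrt{nPf^2}\,L+\|f\|_\infty L^2\big).
\label{bern}
\end{equation}
Each bound fails with probability at most $2e^{-L^2}$, so any $n^C$ of them hold
together w.o.p. Suppose $f$ depends on a parameter in a bounded Euclidean set,
with Lipschitz constant at most $n^C$ in the supremum norm. Passing to a fine
net shows that w.o.p.\ (\ref{bern}) holds for all parameter values, up to an
additive $n^{-1}$.

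\smallskip\noindent\emph{Bracketing.} A class of functions that can be covered,
for each $t\in(0,1)$, by $Ct^{-C}$ brackets of $L^2(P)$-size $t$ is Donsker (van
der Vaart, 1998, Theorem 19.5).

\head{Nonparametric Estimators:} Let $\phi(v)\in\mathbb{R}^D$ list the monomials
of degree at most $r$, starting with the constant, and let $e_0=\phi(0)$. Let
$\K$ be the product kernel and $\rho_\tau(v)=v(\tau-1\{v\le0\})$. For $x\in\X$
put
\[
k_i=s_i\K\Big(\frac{x_i-x}h\Big),\quad \phi_i=\phi\Big(\frac{x_i-x}h\Big),\quad
u_i=y_i-q_\tau(x_i),\quad \psi_i=s_i(1\{u_i\le0\}-\tau).
\]
Note that $E[\psi_i|x_i]=0$. The estimator $\widehat q_\tau(x)$ is the intercept
$b_0$ of any minimizer of $\sum_ik_i\rho_\tau(y_i-\phi_i'b)$.

Let $\widetilde u_i$ be $y_i$ minus the value at $x_i$ of the Taylor polynomial
of order $r$ of $q_\tau$ about $x$. Then $|\widetilde u_i-u_i|\le Ch^{r+1}$ when
$k_i>0$. Measuring $b$ from the Taylor coefficients, $\widehat
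q_\tau(x)-q_\tau(x)$ is the intercept $a_0$ of a minimizer of the convex
function
\[
M(a)=\sum_ik_i\{\rho_\tau(\widetilde u_i-\phi_i'a)-\rho_\tau(\widetilde u_i)\}
=\sum_ik_i\int_0^{\phi_i'a}(1\{\widetilde u_i\le t\}-\tau)\,dt .
\]
By A.1 and A.2, $g(y,x)$ is Lipschitz and bounded away from zero near the
quantile curves. Put $g_\tau(x)=g(q_\tau(x),x)$. Integrating first over $y$
gives, for fixed $|a|\le\delta$,
\begin{equation}
\overline S(a):=nP\big[k\phi\,(1\{\widetilde u\le\phi'a\}-\tau)\big]
=N\{J_xa+O(|a|^2+h^{r+1})\},\label{score}
\end{equation}
where $J_x=\int\K(v)\phi(v)\phi(v)'g_\tau(x+hv)\,dv=g_\tau(x)\Gamma+O(h)$ and
$\Gamma=\int\K\phi\phi'$. The matrix $\Gamma$ is positive definite because $\K$
is positive on an open set. The linear approximation to the minimizer, and its
intercept, are
\[
\beta(x)=-(NJ_x)^{-1}\sum_ik_i\phi_i\psi_i,\qquad \ell(x)=e_0'\beta(x).
\]
They satisfy $E\beta(x)=0$ and $E|\beta(x)|^2\le C/N$.

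With $\kappa=\K(0)+1$, define the two \emph{tilted fits}
\[
a^\pm(x)=\arg\min_{|a|\le\delta}\{M(a)\mp\kappa a_0\},\qquad
A^\pm(x)=a_0^\pm(x)\pm n^{-1},
\]
breaking ties lexicographically. Let $A_i^\pm$ be $A^\pm(x_i)$ computed without
observation $i$.

\head{Auxiliary Lemmas:} In the lemmas, A.1, A.2, A.5 and (\ref{rate}) hold, and
$\theta=(\tau,B,I)$ ranges over the grid. None of them uses $H_0$.

\head{Lemma 1:} W.o.p., for all $\tau$ in the grid and all $x,x',x_i\in\X$:

\noindent(i) $|\beta(x)|\le\delta/2$, and $|\ell(x)-\ell(x')|\le\lambda\delta$
if $|x-x'|_\infty\le\lambda h$;

\noindent(ii) $|a^\pm(x)-\beta(x)|\le\lambda\delta$ and
$|A_i^\pm-\ell(x_i)|\le2\lambda\delta$;

\noindent(iii) $A_i^-\le\widehat q_{\tau'}(x_i)-q_\tau(x_i)\le A_i^+$ for every
$\tau'$ with $|\tau'-\tau|\le n^{-2}$.

\head{Lemma 2:} Under Poisson sampling, for $x\in\X$,
\[
E|a^\pm(x)|^2\le CN^{-1},\qquad |Ea^\pm(x)|\le C(N^{-1}+h^{r+1}).
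\]

For the last lemma, let $I^+$ and $I^-$ be $I$ lengthened and shortened by
$\epsilon$ at each end. Define the following nondecreasing functions of $t$:
\[
\zeta^\pm(W_i,t)=s_i1_B(x_i)\big[1_{I^\pm}(p_i)1\{0<u_i\le t\}
-1_{I^\mp}(p_i)1\{t<u_i\le0\}\big].
\]

\head{Lemma 3:} If A.4 and A.6(ii) also hold, then w.o.p., uniformly over the
grid,
\[
\sum_i\zeta^\pm(W_i,A_i^\pm)=-\sum_i\psi_i1_B(x_i)m_\theta(x_i)+o(\sqrt n).
\]

\head{Proof of Theorem 1:}

\noindent\textbf{(i)} Take any $\theta'=(\tau',B',I')\in\Theta$ and let
$\theta=(\tau,B,I)$ be the nearest grid point. Below, $u_i$, $\psi_i$ and
$\zeta^\pm$ refer to $\theta$.

\emph{Removing $\widehat q$.} In $\sqrt nZ_n(\theta')$, replace the centring
constant $\tau'$ by $\tau$, and $B'$ by $B$. W.o.p.\ this costs $O(L^2)$, by
(\ref{bern}) applied to the number of selected $x_i$ within $n^{-2}$ of
$\partial B$. With $t_i=\widehat q_{\tau'}(x_i)-q_\tau(x_i)$, what remains is
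\[
\sum_i\psi_i1_B(x_i)1_{I'}(\widehat p_i)
+\sum_is_i1_B(x_i)1_{I'}(\widehat p_i)\big[1\{0<u_i\le t_i\}-1\{t_i<u_i\le0\}\big].
\]
By the choice of $\epsilon$, with probability tending to one,
\begin{equation}
1_{I^-}(p_i)\le1_{I'}(\widehat p_i)\le1_{I^+}(p_i)\quad\text{for all $i$ and
$\theta'$.}\label{psand}
\end{equation}
By this and Lemma 1(iii), the second sum lies between $\sum_i\zeta^-(W_i,A_i^-)$
and $\sum_i\zeta^+(W_i,A_i^+)$. Lemma 3 gives, uniformly in $\theta'$,
\begin{equation}
Z_n(\theta')=\frac1{\sqrt n}\sum_i\psi_i1_B(x_i)
\big(1_{I'}(\widehat p_i)-m_\theta(x_i)\big)+o_p(1).\label{half}
\end{equation}

\emph{Removing $\widehat p$.} Put $w_i=s_i1_B(x_i)(1_{I'}(\widehat
p_i)-1_I(p_i))$. On the event (\ref{psand}), $w_i=0$ unless $p_i\in I^+\setminus
I^-$. By A.1 and (\ref{bern}), w.o.p.\ this leaves at most $Cn\epsilon$ nonzero
weights. Now condition on $(x_j,z_j,s_j)_{j\le n}$. The weights become fixed, by
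A.6(i), and the $\psi_i$ remain independent. When $w_i\ne0$, the conditional
mean of $\psi_i$ is $G_\tau(x_i,p_i)-\tau=O(\epsilon)$, by A.Q, $H_0$ and
A.6(iii). Intervals pick out at most $(n+1)^2$ subsets of the $\widehat p_i$, so
at most $n^C$ different sums $\sum_iw_i\psi_i$ arise as $\theta'$ varies.
Hoeffding's inequality bounds all of them by
\[
C\big(n\epsilon^2+\sqrt{n\epsilon}\,L\big)=o(\sqrt n).
\]
Hence $Z_n(\theta')=n^{-1/2}\sum_if_\theta(W_i)+o_p(1)$, uniformly in $\theta'$.

\emph{Passing to the limit.} By A.2, $q_\tau(x)$ is Lipschitz in $\tau$. By A.4
and A.6(ii), $m_\theta(x)$ is then Lipschitz in $\theta$. As the parameter moves
in a ball of radius $t$, the indicators in $f_\theta$ change only on a set of
probability $O(t)$. Therefore, for every $\theta_1\in\Theta$,
\[
P\sup_{|\theta_2-\theta_1|\le t}|f_{\theta_2}-f_{\theta_1}|^2\le Ct .
\]
Covering $\Theta$ by such balls gives polynomial bracketing numbers, so
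$\{f_\theta\}$ is Donsker. Under $H_0$ every $f_\theta$ has mean zero.
Asymptotic equicontinuity lets us replace the grid point $\theta$ by $\theta'$,
which proves (\ref{rep}). The limit of $Z_n$ follows by continuous mapping.

\smallskip\noindent\textbf{(ii)} Boxes determine a finite signed measure. Under
$H_A$ there is therefore a $\theta$ with $\mu=E[\psi_i1_B(x_i)1_I(p_i)]\ne0$,
and we may add it to the grid. By Lemma 1(iii) and (\ref{psand}), with
probability tending to one, the $i$-th summand of $\sqrt nZ_n(\theta)$ equals
$\psi_i1_B(x_i)1_I(p_i)$ unless $s_i=1$, $x_i\in B$, and either
$|u_i|\le2\delta$ or $p_i\in I^+\setminus I^-$. These exceptions number
$O_p(n(\delta+\epsilon))=o_p(n)$. So $Z_n(\theta)/\sqrt n\to\mu$ in probability,
and we can take $\varepsilon=|\mu|/2$. \qed

\section*{Appendix B}

All three proofs are carried out under Poisson sampling. Lemmas 1 and 3 then
transfer to sample size $n$, as explained after (\ref{mecke}).

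\head{Proof of Lemma 1:}

\noindent\textbf{(i)} The summands of $N\beta(x)$ and of $N(\ell(x)-\ell(x'))$
have mean zero and vanish outside a set of probability $O(h^d)$. They are
bounded by $C$ and $C\lambda$ respectively, because $\K\phi$ and $J_x^{-1}$ are
bounded and Lipschitz. So (\ref{bern}) gives the bounds $CL/\sqrt N$ and
$C\lambda L/\sqrt N$, and $L/\sqrt N=o(\delta)$.

\smallskip\noindent\textbf{(ii)} For $|a|\le\delta$ write
\[
M(a)=a'\sum_ik_i\phi_i\psi_i
+\sum_ik_i\int_0^{\phi_i'a}\big(1\{\widetilde u_i\le t\}-1\{u_i\le0\}\big)\,dt .
\]
The terms of the last sum are $O(\delta)$, vanish unless $|u_i|\le C\delta$, and
are $n^C$-Lipschitz in $(x,a)$. By (\ref{bern}), that sum is within
$C(\sqrt{N\delta^3}\,L+\delta L^2)$ of its mean. By (\ref{score}), the mean is
\[
\int_0^1a'\overline S(ta)\,dt=\tfrac12Na'J_xa+O(N\delta^3+N\delta h^{r+1}).
\]
Since $N\delta^2=L^4$, all these errors are $O(n^{-c})$. Completing the square,
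with $\beta=\beta(x)$,
\[
M(a)-M(\beta)=\tfrac12N(a-\beta)'J_x(a-\beta)+O(n^{-c}).
\]
Now $N(\lambda\delta)^2$ is of order $L^{-4}$, which is much larger than
$\delta+n^{-c}$. It follows that
\begin{equation}
\text{if $\widetilde M=M+O(\delta)$ on $\{|a|\le\delta\}$, its minimizers there
are within $\lambda\delta$ of $\beta$.}\label{near}
\end{equation}
Tilting and deleting one observation both change $M$ by $O(\delta)$ on the ball.
This proves (ii).

\smallskip\noindent\textbf{(iii)} Take $x=x_i$, so that $\phi_i=e_0$, and let
$M^{(i)}$ be $M$ without observation $i$. Since
$\rho_{\tau'}(v)=\rho_\tau(v)+(\tau'-\tau)v$, the difference $\widehat
q_{\tau'}(x_i)-q_\tau(x_i)$ is the intercept of a minimizer $\widehat a$ of
\[
M^{(i)}(a)+k_i\{\rho_\tau(u_i-a_0)-\rho_\tau(u_i)\}
-(\tau'-\tau)\sum_jk_j\phi_j'a .
\]
The middle term is a $\K(0)$-Lipschitz function of $a_0$. W.o.p.\ the sample has
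at most $2n$ points, so the last term is at most $1/(2n)$ in absolute value on
the ball. By (\ref{near}) and (i), all minimizers over the ball are interior. By
convexity they are exactly the global minimizers, so $|\widehat a|\le\delta$.
Let $a$ minimize $M^{(i)}(a)-\kappa a_0$ over the ball. Using first the
optimality of $a$ and then that of $\widehat a$,
\[
\kappa(\widehat a_0-a_0)\le M^{(i)}(\widehat a)-M^{(i)}(a)
\le\K(0)|\widehat a_0-a_0|+n^{-1}.
\]
Hence $\widehat a_0\le a_0+n^{-1}$, which is the upper bound. The opposite tilt
gives the lower bound in the same way. \qed

\head{Proof of Lemma 2:} Write $a=a^\pm(x)$. The first bound follows from
$E|\beta(x)|^2\le C/N$, Lemma 1(ii) and $|a|\le\delta$.

Let $a^{(i)}$ be the same tilted fit, at the same $x$, without observation $i$.
Among the observations with $k_i>0$, call $i$ \emph{interpolated} if $\widetilde
u_i=\phi_i'a$. Almost surely at most $D$ are interpolated. Indeed, any $D+1$ of
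the $\phi_i$ satisfy a nontrivial linear relation, and given the covariates the
$\widetilde u_i$ satisfy that relation with probability zero.

If $i$ is not interpolated, then
\[
1\{\widetilde u_i\le\phi_i'a^{(i)}\}=1\{\widetilde u_i\le\phi_i'a\}.
\]
Otherwise a small step from $a$ towards $a^{(i)}$ would strictly reduce the loss
of observation $i$. It would not increase the rest of the tilted criterion,
which is convex and is minimized over the ball at $a^{(i)}$. This contradicts
the optimality of $a$.

W.o.p.\ $a$ is interior, by Lemma 1. The first order condition then says that
$\sum_ik_i\phi_i(1\{\widetilde u_i\le\phi_i'a\}-\tau)$ equals $\pm\kappa e_0$,
up to a bounded term for each interpolated observation. Consequently
\[
S=\sum_ik_i\phi_i\big(1\{\widetilde u_i\le\phi_i'a^{(i)}\}-\tau\big)
\]
satisfies $|S|\le C$ w.o.p. As $|S|$ never exceeds a constant times the sample
size, $|ES|\le C$. On the other hand, (\ref{mecke}) and (\ref{score}) give
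\[
ES=E\overline S(a)=N\{J_xEa+O(N^{-1}+h^{r+1})\}.
\]
Solving for $Ea$ gives the second bound. \qed

\head{Proof of Lemma 3:} Fix a sign and drop it from the notation. Put
$\gamma(x)=1_B(x)g_\tau(x)m_\theta(x)$. For a set $Q\subset\X$ and a nonrandom
function $t(\cdot)$ with $|t|\le2\delta$,
\begin{equation}
P\big[1_Q(x)\zeta(W,t(x))\big]
=\int_Q\big\{\gamma t+O(t^2+\epsilon|t|)\big\}\,dx .\label{zmean}
\end{equation}
Here replacing $I^\pm$ by $I$ costs $O(\epsilon|t|)$, by A.1, and the error
$O(t^2)$ comes from A.6(ii).

Cut $\X$ into cells $Q$ along a cubic lattice of side $\lambda h$. Let
$\nu=N\lambda^d$, so that there are at most $Cn/\nu$ cells, and put
\[
R_Q=\sum_{i:\,x_i\in Q}\zeta(W_i,A_i)-n\int_Q\gamma\ell\,dx .
\]

\emph{Mean of a cell.} Use (\ref{mecke}), then (\ref{zmean}) with $t=A$, and
recall that $E\ell=0$. By Lemma 2 and (\ref{rate}),
\[
|ER_Q|\le C\nu\big(N^{-1}+h^{r+1}+\epsilon N^{-1/2}\big)=\nu\cdot o(n^{-1/2}).
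\]
Hence $\sum_QER_Q=o(\sqrt n)$.

\emph{Size of a cell.} By (\ref{bern}) and (\ref{zmean}), w.o.p.\ every integer
multiple $t$ of $\lambda\delta$ in $[-\delta,\delta]$ satisfies
\[
\Big|\sum_{i:\,x_i\in Q}\zeta(W_i,t)-nt\int_Q\gamma\,dx\Big|
\le C\big(\nu\delta(\delta+\epsilon)+\sqrt{\nu\delta}\,L+L^2\big)
\le\nu\lambda\delta .
\]
The last step uses $\nu\delta\ge n^{1/5}$. By Lemma 1, all the $A_i$ with
$x_i\in Q$ and all values of $\ell$ on $Q$ lie between two such multiples at
distance at most $C\lambda\delta$. Since $\zeta$ is monotone in $t$, we get
$|R_Q|\le C\nu\lambda\delta$ w.o.p.

\emph{Sum over cells.} Truncate each $R_Q$ at this bound. W.o.p.\ nothing
changes, and the means move by $O(n^{-k})$ for every $k$, since $ER_Q^2\le n^C$.
The variable $R_Q$ depends only on observations whose covariates are within
sup-distance $h$ of $Q$. Group the cells by their lattice coordinates modulo
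$2/\lambda+2$. This gives at most $C\lambda^{-d}$ groups, each made of at most
$Ch^{-d}$ independent variables. Hoeffding's inequality within each group gives,
w.o.p.,
\[
\Big|\sum_Q(R_Q-ER_Q)\Big|\le C\lambda^{-d}\cdot\nu\lambda\delta\cdot h^{-d/2}L
=C\lambda L^3\sqrt n=o(\sqrt n).
\]
We have shown that $\sum_i\zeta(W_i,A_i)=n\int\gamma\ell\,dx+o(\sqrt n)$.

\emph{The linear term.} Let $K^*=e_0'\Gamma^{-1}\phi\,\K$ be the usual
equivalent kernel. It integrates to one, because $\int\K\phi=\Gamma e_0$. Since
$g_\tau(x)J_x^{-1}=\Gamma^{-1}+O(h)$, the definition of $\ell$ gives
\[
n\int\gamma\ell\,dx=-\sum_i\psi_i\,\omega(x_i),\qquad
\omega(x)=\int(1_Bm_\theta)(x-hv)K^*(v)\,dv+O(h),
\]
where $\omega$ is nonrandom. The difference $\omega-1_Bm_\theta$ is bounded, and
by A.4 it is $O(h)$ except within sup-distance $h$ of $\partial B$. Thus
$\psi_i\,(\omega-1_Bm_\theta)(x_i)$ has mean zero and second moment $O(h)$. By
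(\ref{bern}), replacing $\omega$ by $1_Bm_\theta$ costs
$O(\sqrt{nh}\,L+L^2)=o(\sqrt n)$ w.o.p. A union bound over the grid completes
the proof. \qed

\section*{Appendix C}

\head{The Role of A.6:} Each example below satisfies $H_0$, A.1--A.5, A.Q and
two of the three parts of A.6. In each, $Z_n$ is not bounded in probability, for
any admissible bandwidth.

Let $x_i\sim U[-1,2]$ and $z_i\sim U[\frac14,\frac34]$ be independent, and let
$\Pr(s_i=1|x_i,z_i)=z_i$, so that $p_i=z_i$. Given $x_i$, $p_i=p$ and $s_i=1$,
let $y_i$ have density $\frac12(1+b(y)\chi(p))$ on $[-1,1]$, where
\[
|b|\le1,\qquad\int_{-1}^1 b(y)\,dy=0,\qquad|\chi|\le\tfrac12,\qquad
\int_{1/4}^{3/4} p\,\chi(p)\,dp=0 .
\]
Among the selected, $y_i$ is then uniform and independent of $x_i$. Take
$\T=\{\frac12\}$, $\X=[0,1]$ and $\PP=[\frac13,\frac12]$. Let $B$ and $I$ be the
interiors of $\X$ and $\PP$, and put this $\theta$ on the grid. The derivation
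of (\ref{half}) used only part (ii) of A.6. When that part holds, therefore,
\begin{equation}
Z_n(\theta)=\frac1{\sqrt n}\sum_i\psi_i1_B(x_i)1_I(\widehat p_i)+O_p(1).
\label{ex}
\end{equation}

\noindent\emph{Without (i).} Take $b=0$ and $\widehat
p_i=p_i-n^{-1/3}s_i1\{y_i\le0\}$, with $\widehat p(z)=z$ away from the sample
points. The density of $p_i$ among the selected is proportional to $p$. So the
i.i.d.\ summands in (\ref{ex}) have mean of exact order $n^{-1/3}$, and
$Z_n(\theta)$ grows like $n^{1/6}$.

\smallskip\noindent\emph{Without (iii).} Take $b(y)=-y$, $\chi=0$ on
$[\frac14,\frac12]$, $\chi=\frac12$ on $(\frac12,\frac35)$, and $\widehat
p_i=p_i-n^{-1/3}$. The summands in (\ref{ex}) again have mean of exact order
$n^{-1/3}$.

\smallskip\noindent\emph{Without (ii).} Take $\widehat p_i=p_i$, $\chi=\frac12$
on $\PP$, and $b=1_{(0,1/2)}-1_{(1/2,1)}$. Then (\ref{zmean}) holds with $\gamma
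t$ replaced by $\gamma(t+t_+/2)$, where $t_+=\max(t,0)$. Repeat the proof of
Lemma 3 with $\ell+\ell_+/2$ in place of $\ell$ in $R_Q$. The only change is
that $ER_Q$ gains a term $O(\nu\lambda\delta)$, because $E|A(x)-\ell(x)|\le
C\lambda\delta$ by Lemma 1. As $\sqrt n\,\lambda\delta=o(h^{-1/2})$, we obtain
\[
\sqrt h\,Z_n(\theta)=\tfrac12Y_n+o_p(1),\qquad Y_n=\sqrt N\int\gamma\ell_+\,dx .
\]
The central limit theorem for $\sqrt N\ell(x)$ gives $EY_n\ge c$, and $EY_n^2\le
C$. By the Paley--Zygmund inequality, $Z_n(\theta)\ge ch^{-1/2}$ with
probability bounded away from zero.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano, M. and S. Bonhomme (2017). Quantile selection models with an
application to understanding changes in wage inequality. \emph{Econometrica} 85.
\item Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel
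quantile regression. arXiv:2610.36443.
\item Corradi, V. and D. Gutknecht (2019). Testing for quantile sample
selection. arXiv:1907.07412, version of January 2021.
\item Escanciano, J. C., D. Jacho-Ch\'avez and A. Lewbel (2014). Uniform
convergence of weighted sums of non and semiparametric residuals for estimation
and testing. \emph{Journal of Econometrics} 178.
\item Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic
normality of quantile regression with fixed effects. \emph{Journal of
Econometrics} 218.
\item Gibbs, I., J. J. Cherian and E. J. Cand\`es (2023). Conformal prediction
with conditional guarantees. arXiv:2305.12616.
\item Gibbs, I., J. J. Cherian and E. J. Cand\`es (2025). Correcting the
coverage bias of quantile regression. arXiv:2511.00820.
\item Gin\'e, E., D. M. Mason and A. Yu.\ Zaitsev (2003). The $L_1$-norm density
estimator process. \emph{Annals of Probability} 31.
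\item Guerre, E. and C. Sabbah (2012). Uniform bias study and Bahadur
representation for local polynomial estimators of the conditional quantile
function. \emph{Econometric Theory} 28.
\item Heckman, J. J. (1979). Sample selection bias as a specification error.
\emph{Econometrica} 47.
\item Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.
\item Janson, S. (2004). Large deviations for sums of partly dependent random
variables. \emph{Random Structures and Algorithms} 24.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators
under general conditions. \emph{Annals of Statistics} 26.
\item Koenker, R. and G. Bassett (1978). Regression quantiles.
\emph{Econometrica} 46.
\item Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}.
Cambridge University Press.
\item Mammen, E., I. Van Keilegom and K. Yu (2019). Expansion for moments of
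regression quantiles with applications to nonparametric testing.
\emph{Bernoulli} 25.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Volgushev, S., M. Birke, H. Dette and N. Neumeyer (2013). Significance
testing in quantile regression. \emph{Electronic Journal of Statistics} 7.
\item Volgushev, S., S.-K. Chao and G. Cheng (2019). Distributed inference for
quantile regression processes. \emph{Annals of Statistics} 47.
\end{list}

\end{document}
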